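\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sign}{\mathsf{sign}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Non-Gaussian Models with Exactly Linear Optimal Estimators: The Kagan--Linnik--Rao Theorem under $L^p$ Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random vector $X\in\bbR^n$ is to be estimated from $Y_i=X+Z_i$, $1\le i\le N-1$, where $X$ and the $Z_i$ are independent and share an even, positive, continuous, sub-Gaussian density. Under squared error and for $N\ge3$, the Kagan--Linnik--Rao theorem says that the optimal estimator is linear only if this density is Gaussian. We prove that, for $N=3$, squared error is the only loss $\|x\|_k^p$, $p,k\ge1$, with this property. In particular, there is a non-Gaussian density on the line for which the conditional median of $X$ is exactly $(Y_1+Y_2)/3$. Equivalently, the mean of three observations is the best equivariant estimator of its location under absolute error. For the loss $\|x\|_2^p$ with $1\le p<2$, which includes the spatial median, non-Gaussian examples exist for every $N\ge3$ in every dimension $n>N^2/2$. The same holds for prime $N$ whenever $p$ is not an even integer. For even $p$, linearity with $N>p$ forces a Gaussian density in every dimension.
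\end{abstract}

\section{Introduction}

Suppose that a random vector $X\in\bbR^n$ is measured $N-1$ times:
\begin{equation}
Y_i=X+Z_i,\qquad i=1,\dots,N-1. \label{eq:model}
\end{equation}
The $N$ vectors $X,Z_1,\dots,Z_{N-1}$ are independent with a common density $f$. We take $f$ from the class $\cF_n$ of even continuous densities such that $0<f(x)\le C\rme^{-c\|x\|_2^2}$ for some $c,C>0$. Errors are measured by
\begin{equation}
\ell(x)=\ell_{p,k}(x)=\|x\|_k^p,\qquad 1\le p,k<\infty,
\end{equation}
and the optimal Bayesian estimator minimizes the posterior expected loss. We say that $f$ \emph{induces linearity} if this estimator is a linear function of $(Y_1,\dots,Y_{N-1})$.

Gaussian densities always induce linearity. When $N=2$, so does every $f\in\cF_n$, because the posterior is symmetric about $Y_1/2$. For $N\ge3$ the requirement is heavily overdetermined: a function of one vector variable must satisfy an identity in $N-1$ vector variables. The question of this paper is whether only Gaussian densities can meet it.

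The question also has a form with no prior. By Lemma~\ref{lem:orth} below, $f$ induces linearity if and only if the sample mean of $N$ observations with error density $f$ is the best translation-equivariant, or Pitman, estimator of location. We are therefore asking whether optimality of the arithmetic mean characterizes Gaussian errors.

\subsection{Past Work}

For squared error and $N\ge3$ the answer is yes, by the theorem of Kagan, Linnik and Rao \cite{KLR65}. Analogues for absolute error were obtained for larger samples under unimodality and smoothness assumptions; see \cite{KZ71} and \cite[Ch.~7]{KLR73}. We know of no earlier result that decides the unrestricted question for absolute error and $N=3$.

More is known for one observation in a fixed noise. Akyol, Viswanatha and Rose \cite{AVR12} gave conditions on characteristic functions for linearity when $p$ is even. Barnes, Dytso, Liu and Poor \cite{BDLP1,BDLP2} treated Gaussian noise. They proved that for $1\le p=k\le2$ a linear, positive definite estimator arises only from a Gaussian prior, whereas for $p>2$ a Gaussian density modulated by a suitable cosine also gives one. A version of the scalar median case for exponential families is due to Letac, Mattner and Piccioni \cite{LMP18}. Later papers address stability \cite{BD25}, Poisson noise \cite{BDP25} and stable vectors \cite{CHFA26}.

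These results suggest that the losses with $1\le p\le2$ behave like squared error. We show that they do not once the noise is no longer assumed to be Gaussian.

Our starting point is the modulated Gaussian density of \cite{BDLP1,BDLP2}, together with the Fourier transform whose zeros determine its frequency. We replace the cosine by a theta function. The classical multiplication formula for theta functions \cite{Mum83} then leaves only finitely many equations. For $p<2$ there are no zeros to exploit, and we use small divisors instead. They are introduced by successive rational approximations, a device familiar from dynamical systems \cite{AK70}.

\subsection{Contributions and Outline}

Section~\ref{sec:prelim} contains preliminaries, among them Proposition~\ref{prop:theta}, which reduces linearity to a finite system. Section~\ref{sec:main} states and proves the main results. Theorem~\ref{thm:three} shows that for $N=3$ linearity characterizes the Gaussian densities in $\cF_n$ only when $\ell_{p,k}$ is squared error. Theorem~\ref{thm:many} concerns $k=2$. It shows that linearity characterizes them for all large $N$, with a threshold independent of the dimension, if and only if $p$ is an even integer. Corollary~\ref{cor:one} returns to one scalar observation. For $1\le p<2$, it shows that the uniqueness of the prior proved in \cite{BDLP1} can be lost under an arbitrarily small relative perturbation of the noise density.

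We do not claim that the examples are unimodal, and we do not settle the case $n=1$, $p<2$, $N\ge4$.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $x\cdot y=\sum_i x_iy_i$, also for complex vectors. The variables $g,g_1,g_2,\dots$ are independent standard normals. A \emph{class} is a coset $K$ of $N\bbZ^h$ in $\bbZ^h$, and it is \emph{proper} if $K\ne-K$. For $h=2$ we put $d(K)=\gcd(j_1,j_2,N)$ for any $j\in K$. An integer vector is \emph{primitive} if its coordinates are coprime. The constant $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{An Optimality Condition}

\begin{lem}\label{lem:orth}
A density $f\in\cF_n$ induces linearity if and only if, whenever $u_1+\dots+u_N=0$,
\begin{equation}
a\mapsto\int\ell(x-a)\prod_{i=1}^Nf(x+u_i)\rmd x\quad\text{is minimized at }a=0. \label{eq:cond}
\end{equation}
The optimal estimator is then $(Y_1+\dots+Y_{N-1})/N$. Condition \eqref{eq:cond} also holds if and only if the sample mean of $N$ observations with error density $f$ is the Pitman estimator under $\ell$.
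\end{lem}

\begin{proof}
The function in \eqref{eq:cond} is convex and coercive. If it were affine on a segment, positivity of $f$ would make $\ell$ affine on every line parallel to that segment, which is false. So the minimizer is unique.

Since $f$ is even, the error of a linear estimator has the law of $\sum_{i=1}^NB_iU_i$, where the $U_i$ are independent with density $f$ and the matrices $B_i$ sum to the identity. By convexity and permutation symmetry, the risk is smallest when the $B_i$ are equal. Hence the only linear estimator that can be optimal is $\hat x=\sum_i y_i/N$.

The posterior density of $X-\hat x$ is proportional to $f(x+\hat x)\prod_if(x+\hat x-y_i)$. Its $N$ shifts range over all tuples with sum zero. This gives \eqref{eq:cond}, and continuity removes any exceptional null set.

Finally, the Pitman estimator at the data $w_1,\dots,w_N$ minimizes $\int\ell(x-a)\prod_if(w_i-x)\rmd x$. Centering $x$ at the sample mean gives \eqref{eq:cond} again.
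\end{proof}

\subsection{Reduction to Finitely Many Equations}

Let $e$ be a unit vector such that $\ell(te+x)=\ell(-te+x)$ for all $x\perp e$; the first coordinate vector is an example. Let $G$ be a centered Gaussian vector that is nondegenerate in $e^\perp$, with $G=0$ if $n=1$. Define
\begin{equation}
L(t)=\bbE[\ell(te+G)-\ell(G)],\qquad \psi=L',\qquad
D_\sigma(\xi)=\int_{\bbR}\psi(t)\rme^{-t^2/2\sigma^2}\sin(\xi t)\rmd t . \label{eq:D}
\end{equation}
The function $L$ is even, convex and nonconstant. For $0<\sigma<\infty$, the function $D_\sigma$ is odd, bounded and continuous. It is positive for small $\xi>0$, because $D_\sigma'(0)>0$.

Let $Q$ be a positive definite quadratic form on $\bbR^h$, let $\omega\in\bbR^h\setminus\{0\}$, and put
\begin{equation}
\Theta(t)=\sum_{j\in\bbZ^h}\rme^{-NQ(j)}\rme^{\rmi(\omega\cdot j)t},\qquad
F_K=\sum_{j\in K}\rme^{-Q(j)}D_\sigma(\omega\cdot j). \label{eq:F}
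\end{equation}

\begin{prop}\label{prop:theta}
Suppose that $\delta=\sum_{j\ne0}\rme^{-NQ(j)}<1$ and that $F_K=0$ for every proper class $K$. Let $\gamma$ be the density of the Gaussian vector $\sqrt N(\sigma ge+G)$. Then
\begin{equation}
f(x)\propto\gamma(x)\,\Theta(e\cdot x)
\end{equation}
is a real analytic, non-Gaussian density in $\cF_n$ that induces linearity. Moreover, $\frac{1-\delta}{1+\delta}\le f/\gamma\le\frac{1+\delta}{1-\delta}$.
\end{prop}

\begin{proof}
The function $\Theta$ is entire and even. On $\bbR$ it is real and satisfies $|\Theta-1|\le\delta$. It is not constant, since $\Theta''(0)<0$. Thus $\log\Theta$ is not a polynomial, and $f$ is not Gaussian. It remains to check \eqref{eq:cond}.

Let $\sum_i u_i=0$ and $t_i=e\cdot u_i$. After normalization, $\prod_if(x+u_i)$ is the density of $Te+G$, where $T$ is independent of $G$ and has density proportional to $\rme^{-t^2/2\sigma^2}\prod_i\Theta(t+t_i)$.

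Write $a=\alpha e+\beta$ with $\beta\perp e$. The risk $\bbE[\ell(Te+G-a)]$ is convex and even in $\beta$, so it is minimized at $\beta=0$. It then equals $\bbE[L(T-\alpha)]$ plus a constant. By convexity it suffices to prove that
\begin{equation}
\int\psi(t)\rme^{-t^2/2\sigma^2}\prod_{i=1}^N\Theta(t+t_i)\rmd t=0. \label{eq:foc}
\end{equation}

Expand the product as an absolutely convergent sum over $(j^1,\dots,j^N)\in(\bbZ^h)^N$, and put $J=\sum_i j^i$. Because
\[
N\sum_iQ(j^i)=Q(J)+\sum_{i<l}Q(j^i-j^l),
\]
the left side of \eqref{eq:foc} is
\[
\rmi\sum_{j^1,\dots,j^N}\exp\Big(-\sum_{i<l}Q(j^i-j^l)+\rmi\sum_i(\omega\cdot j^i)t_i\Big)\,\rme^{-Q(J)}D_\sigma(\omega\cdot J).
\]
Group the tuples into orbits under addition of a common vector to all the $j^i$. The first exponential is constant on each orbit, since $\sum_i t_i=0$. Along an orbit, $J$ runs once through a class $K$. Each orbit therefore contributes a multiple of some $F_K$. Finally, $F_{-K}=-F_K$, so $F_K=0$ also when $K$ is not proper.
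\end{proof}

There is thus one equation for each pair $\pm K$ of proper classes. This is a single equation if $h=1$ and $N\in\{3,4\}$. If $h=2$ there are at most $(N^2-1)/2$ equations, and four when $N=3$.

\subsection{The Transform $D_\sigma$}

In this subsection $e$ is the first coordinate vector and $G=(0,\sqrt{\lambda_1}g_1,\dots,\sqrt{\lambda_{n-1}}g_{n-1})$. We allow $\lambda\in[0,\infty)^{n-1}$ and write $\psi_\lambda$ and $D_{\sigma,\lambda}$.

\begin{lem}\label{lem:D}
For $\xi\ne0$, the function $D_{\sigma,\lambda}(\xi)$ extends to $\sigma=\infty$ and is jointly continuous in $(1/\sigma,\lambda,\xi)$. For every $R>0$,
\begin{equation}
D_{\sigma,\lambda}(\xi)=R^pD_{\sigma/R,\lambda/R^2}(R\xi). \label{eq:scale}
\end{equation}
Uniformly for $\lambda$ in a bounded set,
\begin{align}
|D_{\sigma,\lambda}(\xi)|&\le C(1+|\xi|^{-p}) &&(0<\sigma\le\infty), \label{eq:D1}\\
|D_{\sigma,\lambda}(\xi)|&\le C\sigma^p &&(1\le\sigma<\infty), \label{eq:D2}\\
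\xi^pD_{\infty,\lambda}(\xi)&\to c_p:=2\Gamma(p+1)\sin(\pi p/2) &&(\xi\downarrow0). \label{eq:D3}
\end{align}
Moreover, $D_{\infty,0}(\xi)=c_p\xi^{-p}$ for $\xi>0$.
\end{lem}

\begin{proof}
With $S=\|G\|_k^k$, we have $\psi_\lambda(t)=p\,\bbE[t^{k-1}(t^k+S)^{p/k-1}]$ for $t>0$. Put $\vartheta=\pi/(8k)$. In the sector $|\arg t|\le\vartheta$, the quantity $|t^k+S|$ is comparable to $|t|^k+S$. So $\psi_\lambda$ is holomorphic there, continuous in $\lambda$, and bounded by $C(1+|t|^{p-1})$. This bound gives \eqref{eq:D2}.

For $\xi>0$, rotating the contour gives
\begin{equation}
D_{\sigma,\lambda}(\xi)=2\operatorname{Im}\int_0^{\rme^{\rmi\vartheta}\infty}\psi_\lambda(t)\,\rme^{-t^2/2\sigma^2+\rmi\xi t}\rmd t. \label{eq:ray}
\end{equation}
The integrand is at most $C(1+|t|^{p-1})\rme^{-\xi|t|\sin\vartheta}$ in modulus, for every $\sigma$. This proves the extension, the continuity and \eqref{eq:D1}.

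Identity \eqref{eq:scale} follows from $\psi_\lambda(Rt)=R^{p-1}\psi_{\lambda/R^2}(t)$. For $\lambda=0$ and $\sigma=\infty$, \eqref{eq:ray} is a gamma integral with value $c_p\xi^{-p}$. Taking $R=1/\xi$ in \eqref{eq:scale} and using continuity gives \eqref{eq:D3}.
\end{proof}

The constant $c_p$ vanishes exactly at the even integers. The next lemma shows that, for the Euclidean norm, the variances $\lambda_i$ control the values of $D_{\infty,\lambda}$ at several frequencies independently.

\begin{lem}\label{lem:euclid}
Let $k=2$, and suppose that $p$ is not an even integer.

(a) Let $r\le n-1$. If $\xi_1,\dots,\xi_r$ are distinct and positive, and the $\lambda_l$ are distinct and positive, then the matrix $[\partial D_{\infty,\lambda}(\xi_i)/\partial\lambda_l]_{i,l\le r}$ is nonsingular.

(b) If $p<2$, then $|D_{\infty,\lambda}(\xi)-D_{\infty,0}(\xi)|\le C$ for all $\xi\ne0$ and all $\lambda$ in a bounded set.
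\end{lem}

\begin{proof}
We first show that, for $\xi>0$,
\begin{equation}
D_{\infty,\lambda}(\xi)=-\frac{\sqrt\pi\,\xi}{\Gamma(-p/2)}\int_0^\infty s^{-(p+3)/2}\rme^{-\xi^2/4s}\prod_l(1+2s\lambda_l)^{-1/2}\rmd s. \label{eq:euclid}
\end{equation}
Fix a value $S>0$, and replace the product by $\rme^{-sS}$. For $p<-1$, the corresponding integral \eqref{eq:ray} equals $-\xi\int(t^2+S)^{p/2}\cos(\xi t)\rmd t$. In that range the formula follows from
\[
x^{p/2}=\Gamma(-p/2)^{-1}\int_0^\infty s^{-1-p/2}\rme^{-sx}\rmd s .
\]
Both sides are real analytic in $p\in\bbR$, so the formula holds for all $p$. Averaging over $S=\sum_l\lambda_lg_l^2$ gives \eqref{eq:euclid}. The case $\lambda=0$ follows by continuity.

Differentiate \eqref{eq:euclid} and substitute $u=1/s$. Up to nonzero row factors, the matrix in (a) has entries
\[
\int_0^\infty\frac{\rme^{-\xi_i^2u/4}}{u+2\lambda_l}\,\mu(\mathrm du),
\]
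where $\mu$ has a positive density that does not depend on $i$ or $l$. By the integral form of the Cauchy--Binet formula \cite{Kar68}, its determinant is
\[
\int_{0<u_1<\dots<u_r}\det\big[\rme^{-\xi_i^2u_m/4}\big]_{i,m}\,\det\Big[\frac1{u_m+2\lambda_l}\Big]_{m,l}\,\prod_m\mu(\mathrm du_m).
\]
The first factor is a generalized Vandermonde determinant and the second is a Cauchy determinant. Neither vanishes on the connected domain of integration. This proves (a).

For (b), use $\xi\rme^{-\xi^2/4s}\le\sqrt s$ in \eqref{eq:euclid}. The difference is then at most $C\int_0^\infty s^{-1-p/2}\min(1,s)\rmd s$, which is finite for $p<2$.
\end{proof}

\subsection{Rational Approximation and Other Ancillary Results}

For $j\in\bbZ^2$ write $\xi_\theta(j)=j_1+\theta j_2$. If $\theta$ is a quadratic irrational, Liouville's inequality gives a constant $\kappa_\theta>0$ with
\begin{equation}
|\xi_\theta(j)|\ge\kappa_\theta/|j|\qquad(j\ne0). \label{eq:liouville}
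\end{equation}
The next lemma moves $\theta$ so that one frequency becomes as small as we please, while all frequencies off its line stay under control.

\begin{lem}\label{lem:dioph}
Let $\theta$ be a quadratic irrational, let $K$ be a nonzero class in $\bbZ^2$, and put $d=d(K)$. There are constants $C,\kappa>0$ and primitive vectors $v$, with $dv\in K$ and $v_2$ arbitrarily large, for which the following holds. Choose $w\in\bbZ^2$ with $v_1w_2-v_2w_1=1$ and $0\le w_2<v_2$. For $M\in\bbZ+\sqrt2$ with $|M|\ge2$, or for $M=\infty$, put
\[
\theta'=-\frac{Mv_1+w_1}{Mv_2+w_2}.
\]
Then $|\theta'-\theta|\le C/v_2^2$, and
\begin{equation}
\xi_{\theta'}(v)=\frac1{Mv_2+w_2},\qquad |\xi_{\theta'}(j)|\ge\kappa|j|^{-5}\quad\text{for } j\notin\bbZ v. \label{eq:offline}
\end{equation}
If $M$ is finite, then $\theta'$ is a quadratic irrational.
\end{lem}

\begin{proof}
We use the elementary fact that a residue pair whose entries have no common factor with the modulus contains a pair of coprime positive integers. Applied modulo $N/d$, it gives a class $K_0$ with $d(K_0)=1$ and $dK_0\subset K$.

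Two consecutive convergents of $\theta$ give a basis $u,u'$ of $\bbZ^2$ with $0<u_2<u_2'$ and $|\xi_\theta(u)|,|\xi_\theta(u')|\le1/u_2'$. By the same fact, $K_0$ contains a combination $v$ of $u$ and $u'$ whose coefficients are positive, coprime, and bounded in terms of $N$. This $v$ is primitive and satisfies $|\xi_\theta(v)|\le C/v_2$. Also $|v|,|w|\le Cv_2$.

For $j=\alpha v+\beta w$ we have
\[
\xi_{\theta'}(j)=\frac{\alpha-\beta M}{Mv_2+w_2},
\]
read as $-\beta/v_2$ if $M=\infty$. This gives the value of $\xi_{\theta'}(v)$. It also gives $|\theta'-\theta|=|\xi_{\theta'}(v)-\xi_\theta(v)|/v_2\le C/v_2^2$.

Now let $\beta\ne0$. If $|j|\le cv_2$ for a sufficiently small constant $c>0$, then \eqref{eq:liouville} gives $|\xi_{\theta'}(j)|\ge\kappa_\theta/(2|j|)$. Otherwise $v_2\le C|j|$ and $|\alpha|,|\beta|\le C|j|^2$, and there are two cases.
\begin{itemize}
\item If $|M|\ge2|\alpha|$, then $|\xi_{\theta'}(j)|\ge1/(4v_2)$.
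\item If $|M|<2|\alpha|$, then $|\alpha-\beta M|\ge\operatorname{dist}(\beta\sqrt2,\bbZ)\ge1/(4|\beta|)$. Hence $|\xi_{\theta'}(j)|\ge1/(16|\alpha\beta|v_2)$.
\end{itemize}
In each case \eqref{eq:offline} follows. The last assertion holds because $\theta'$ is an invertible fractional linear function of $M$ with integer coefficients.
\end{proof}

Say that a continuous function on a box \emph{crosses} in the coordinate $z_i$ if it is strictly positive on one of the two faces perpendicular to that coordinate and strictly negative on the other. This property survives small uniform perturbations. We use the Poincar\'e--Miranda theorem \cite{Kul97}: if $r$ continuous functions are given on an $r$-dimensional box, and the $i$th one crosses in $z_i$ for every $i$, then they have a common zero.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:three}
Let $N=3$, $n\ge1$ and $p,k\ge1$. A non-Gaussian density in $\cF_n$ that induces linearity exists if and only if $\ell_{p,k}$ is not the squared Euclidean norm. If $p>2$, such a density also exists for $N=4$.
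\end{thm}

\begin{thm}\label{thm:many}
Let $k=2$, $p\ge1$ and $N\ge3$.

(a) Suppose that $p<2$, or that $N$ is prime and $p$ is not an even integer. Then for every $n>N^2/2$, some non-Gaussian density in $\cF_n$ induces linearity.

(b) Suppose that $p$ is an even integer and $N>p$. Then for every $n$, only Gaussian densities in $\cF_n$ induce linearity.
\end{thm}

By Theorem~\ref{thm:three}, the bound in (b) is sharp for $p=4$. All our examples come from Proposition~\ref{prop:theta}, with $\delta$ as small as desired. They are therefore real analytic, and their ratio to a Gaussian density can be made uniformly close to one. This has a consequence for a single observation, where we now allow the prior to differ from the noise.

\begin{cor}\label{cor:one}
Let $n=1$, $p\ge1$, $p\ne2$ and $\varepsilon>0$. There is a noise density, whose ratio to the standard normal density lies in $[1-\varepsilon,1+\varepsilon]$, for which infinitely many priors make $Y/3$ the optimal $L^p$ estimator of $X$ from $Y=X+Z$.
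\end{cor}

The proofs occupy the rest of this section.

\subsection{Inserting a Small Divisor}

Suppose that $p$ is not an even integer. Take $h=2$ and $\omega=(1,\theta)$ with $1<\theta<2$. Fix a positive definite form $Q_0$, and for $b\in[-1,1]^2$ put
\[
Q_{\theta,b}(j)=AQ_0(j)+\xi_\theta(j)\,(b\cdot j).
\]
We take $A$ large enough that $Q_{\theta,b}\ge AQ_0/2$. Every form used below is $\tau Q_{\theta,b}$ for some $\tau\ge1/2$, so $\delta\to0$ as $A\to\infty$.

We first work at $\sigma=\infty$. For a quadratic irrational $\theta$ and a proper class $K$, define
\begin{equation}
H_K(\theta,\tau)=\sum_{j\in K}\rme^{-\tau Q_{\theta,b}(j)}D_{\infty,\lambda}(\xi_\theta(j)),\qquad H_K(\theta)=H_K(\theta,1).
\end{equation}
By \eqref{eq:D1} and \eqref{eq:liouville}, these are continuous functions of $(b,\lambda,\tau)$.

A distant lattice point has a tiny weight in this sum. By \eqref{eq:D3}, a sufficiently small frequency compensates for that weight. One such point can therefore add a prescribed amount to $H_K$.

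\begin{lem}\label{lem:insert}
Let $\theta\in(1,2)$ be a quadratic irrational, $K$ a proper class, $c\ne0$ and $s_0\ge0$. Let $\lambda$ range over a compact set. If $d(K)>1$, assume in addition that $k=2$ and $p<2$, and restrict to $b=0$ and $s_0=0$.

Then there are quadratic irrationals $\theta_i\to\theta$, numbers $\varepsilon_i\to0$ and constants $a_{i,K'}$ such that, uniformly in $b$, $\lambda$ and $|s|\le s_0$,
\begin{align*}
H_K(\theta_i,1+s\varepsilon_i)&\to H_K(\theta)+c\,\rme^{-s},\\
H_{K'}(\theta_i,1+s\varepsilon_i)-a_{i,K'}&\to H_{K'}(\theta)\qquad\text{for proper }K'\ne\pm K.
\end{align*}
Moreover, $a_{i,K'}=0$ whenever $d(K')\ge d(K)$.
\end{lem}

\begin{proof}
Put $d=d(K)$. Take vectors $v^i$ from Lemma~\ref{lem:dioph} with $|v^i|\to\infty$, and set $q_i=AQ_0(v^i)$ and $\varepsilon_i=1/q_i$. Choose finite $M_i$, and hence $\theta_i$, so that $\eta_i=\xi_{\theta_i}(v^i)$ satisfies
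\begin{equation}
c_p\,\sign(\eta_i)\,|d\eta_i|^{-p}\,\rme^{-d^2q_i}\to c. \label{eq:tune}
\end{equation}
This is possible for the following reason. The required value of $1/\eta_i$ has size of order $\rme^{d^2q_i/p}$. By \eqref{eq:offline}, the available values of either sign are spaced $v_2^i=O(\sqrt{q_i})$ apart. In particular $|\eta_i||v^i|\to0$.

Split each sum according to whether $j$ lies on the line $\bbZ v^i$. Off the line, \eqref{eq:D1} and \eqref{eq:offline} bound the $j$th term by $C|j|^{5p}\rme^{-AQ_0(j)/4}$ for all large $i$. Each fixed $j\ne0$ is eventually off the line, and its term converges uniformly in the parameters. So for every proper $K'$, the part off the line converges uniformly to $H_{K'}(\theta)$.

On the line we have $(1+s\varepsilon_i)Q_{\theta_i,b}(v^i)=q_i+s+o(1)$, uniformly. Consider the terms $j=mv^i$.
\begin{itemize}
\item The term $m=d$ belongs to $K$, and tends to $c\,\rme^{-s}$ by \eqref{eq:D3} and \eqref{eq:tune}. Here we use that $s=0$ when $d>1$. The term $m=-d$ belongs to $-K$.
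\item The terms with $|m|>d$ have total size at most $C\rme^{d^2q_i}\sum_{m>d}\rme^{-m^2(q_i-s_0-1)}$, which tends to zero.
\item Terms with $0<|m|<d$ occur only if $d>1$. They belong to classes $K'$ with $d(K')=\gcd(m,N)<d$. By Lemma~\ref{lem:euclid}(b), each differs by $O(\rme^{-q_i})$ from the constant $\rme^{-m^2q_i}D_{\infty,0}(m\eta_i)$.
\end{itemize}
Let $a_{i,K'}$ be the sum of the constants in the last item that belong to $K'$. The lemma follows.
\end{proof}

\subsection{Theorem~\ref{thm:three} for $1\le p<2$}

Let $N=3$ and $Q_0(j)=|j|^2$. Let $K_1,\dots,K_4$ be the classes of $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. They represent all proper classes up to sign, and each has $d(K_i)=1$.

Since $c_p>0$, Lemma~\ref{lem:D} lets us fix small positive variances $\lambda$ such that $D=D_{\infty,\lambda}$ is positive at $1$, $\sqrt2$ and $1+\sqrt2$. If $n=1$, there are no variances to choose. We shall make the four sums cross in four parameters $b_1,b_2,s,t$.

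\emph{The first two equations.} Start with $\theta=\sqrt2$. Each listed vector is the unique shortest vector in its class. By dominated convergence, as $A\to\infty$,
\begin{align*}
\rme^{A}H_{K_1}&\to\rme^{-b_1}D(1),\\
\rme^{A}H_{K_2}&\to\rme^{-\sqrt2\,b_2}D(\sqrt2),\\
\rme^{2A}H_{K_3}&\to\rme^{-(1+\sqrt2)(b_1+b_2)}D(1+\sqrt2),
\end{align*}
uniformly in $b$. Fix a large $A$. Then $H_{K_3}>0$ on $[-1,1]^2$, and there are constants $a_1,a_2>0$ such that $H_{K_i}-a_i$ crosses in $b_i$ for $i=1,2$.

Apply Lemma~\ref{lem:insert} with $s_0=0$, first for $(K,c)=(K_1,-a_1)$ and then for $(K_2,-a_2)$. Each time, replace $\theta$ by a sufficiently late member of the resulting sequence. Now $H_{K_i}$ crosses in $b_i$ for $i=1,2$, and $H_{K_3}$ is still positive.

\emph{The third equation.} Choose $s_0$ with $\rme^{-s_0}<H_{K_3}<\rme^{s_0}$ on $[-1,1]^2$. Then $H_{K_3}-\rme^{-s}$ crosses in $s\in[-s_0,s_0]$. Apply Lemma~\ref{lem:insert} with $(K,c)=(K_3,-1)$. We obtain a quadratic irrational $\theta$ and a continuous family of forms
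\[
Q_z=(1+s\varepsilon)Q_{\theta,b},\qquad z=(b_1,b_2,s)\in[-1,1]^2\times[-s_0,s_0],
\]
such that
\begin{equation}
\sum_{j\in K_i}\rme^{-Q_z(j)}D(\xi_\theta(j))\quad\text{crosses in }z_i,\qquad i=1,2,3. \label{eq:three}
\end{equation}
From now on this family of forms is fixed.

\emph{The fourth equation.} Fix $T>0$ with $D_{1,0}(T)>0$. Take $v\in K_4$ from Lemma~\ref{lem:dioph} with $M=\infty$, so that $\theta'=-v_1/v_2$. The line $\bbZ v$ does not meet $K_1$, $K_2$ or $K_3$. By \eqref{eq:offline} and dominated convergence, \eqref{eq:three} remains true with $\theta'$ in place of $\theta$ once $v_2$ is large. For large $v_2$ we also have
\begin{equation}
\sum_{m\equiv1\ (\mathrm{mod}\ 3)}\rme^{-m^2Q_z(v)}D_{1,0}(mT)>0\qquad\text{for all }z, \label{eq:last}
\end{equation}
because the term $m=1$ dominates. Fix such a $v$.

For finite $\sigma\ge1$ and $|t|\le T$, let $F_{K_i}(z,t)$ be the sum in \eqref{eq:F} with
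\[
Q=Q_z,\qquad \omega=\Big(1,\ \theta'+\frac{t}{\sigma v_2}\Big).
\]
These sums are continuous in $(z,t)$, and $\omega\cdot v=t/\sigma$.

Let $j\notin\bbZ v$. If $|j|\le\sigma/(2T)$, then $|\omega\cdot j|\ge1/(2v_2)$, and \eqref{eq:D1} applies. If $|j|>\sigma/(2T)$, we use \eqref{eq:D2}. In both cases $|D_{\sigma,\lambda}(\omega\cdot j)|\le C|j|^p$, with $C$ independent of $\sigma$ and $t$. Hence, as $\sigma\to\infty$, the part of $F_{K_i}$ off the line converges uniformly to
\[
\sum_{j\in K_i\setminus\bbZ v}\rme^{-Q_z(j)}D(\xi_{\theta'}(j)).
\]
For large $\sigma$, it follows that $F_{K_i}$ crosses in $z_i$ for $i=1,2,3$, and that the part of $F_{K_4}$ off the line stays bounded.

By \eqref{eq:scale}, the part of $F_{K_4}$ on the line is
\[
\sigma^p\sum_{m\equiv1\ (\mathrm{mod}\ 3)}\rme^{-m^2Q_z(v)}D_{1,\lambda/\sigma^2}(mt).
\]
It is odd in $t$. By \eqref{eq:last}, at $t=T$ it tends to $+\infty$ uniformly in $z$. So $F_{K_4}$ crosses in $t$ for large $\sigma$.

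Fix such a finite $\sigma$. The Poincar\'e--Miranda theorem gives a point $(z,t)$ at which all four sums vanish. Proposition~\ref{prop:theta} supplies the density.

\subsection{Theorem~\ref{thm:three} for $p\ge2$}

For squared Euclidean error the assertion is the theorem of \cite{KLR65}. It is also the case $p=2$ of Theorem~\ref{thm:many}(b), proved below. For the other losses, we first find $e$ and $G$ such that
\begin{equation}
L(2t)>4L(t)\qquad\text{for some }t>0. \label{eq:double}
\end{equation}

If $p>2$, let $e$ be the first coordinate vector and let $G$ be standard normal in $e^\perp$. Then $L(t)/t^2\to\infty$, which implies \eqref{eq:double}.

Let $p=2$, $k\ne2$ and $n\ge2$. If $k>2$, let $e,e'$ be the first two coordinate vectors. If $k<2$, let $e,e'=(1,\pm1,0,\dots,0)/\sqrt2$. In both cases $e$ has the required reflection symmetry. With $\rho=\ell(e)=\ell(e')$, we have
\[
\ell(te+ue')\le\rho(t^2+u^2),
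\]
strictly when $tu\ne0$. For $k>2$ this is monotonicity of the norms in $k$, and for $k<2$ it is the power mean inequality. Taking $G=ge'$ gives $L(1)<\rho=\lim_{t\to\infty}L(t)/t^2$, and hence \eqref{eq:double}. The inequality \eqref{eq:double} persists when the remaining coordinates of $G$ are given small positive variances.

Next we show that \eqref{eq:double} forces some $D_\sigma$ to be negative at a positive frequency. By Plancherel's theorem,
\[
L_\sigma(t):=\int_0^t\psi(u)\rme^{-u^2/2\sigma^2}\rmd u=\frac1\pi\int_0^\infty D_\sigma(\xi)\,\frac{1-\cos\xi t}{\xi}\rmd\xi .
\]
If every $D_\sigma$ were nonnegative on $(0,\infty)$, the inequ $1-\cos2x\le4(1-\cos x)$ would give $L_\sigma(2t)\le4L_\sigma(t)$. Letting $\sigma\to\infty$ contradicts \eqref{eq:double}. So for some finite $\sigma$ there are $0<\omega_1<\omega_2$ with $D_\sigma(\omega_1)>0>D_\sigma(\omega_2)$.

Take $h=1$, $Q(j)=Aj^2$ and $N\in\{3,4\}$. The only equation is that for $K=1+N\bbZ$, and
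\[
\rme^{A}F_K=D_\sigma(\omega)+O(\rme^{-3A})
\]
uniformly in $\omega$. For every large $A$, the intermediate value theorem gives a zero $\omega\in(\omega_1,\omega_2)$. Proposition~\ref{prop:theta} completes the proof of Theorem~\ref{thm:three}.

\subsection{Many Observations: Theorem~\ref{thm:many}(a)}

We again take $h=2$, now with $b=0$. The continuous parameters will be the variances $\lambda$. Let $K_1,\dots,K_r$ represent the proper classes up to sign, ordered so that $d(K_1)\ge\dots\ge d(K_r)$. Since $r\le(N^2-1)/2$ and $n>N^2/2$, we have $r\le n-1$.

Choose a positive definite $Q_0$ whose three coefficients are linearly independent over $\mathbb Q$. Then $Q_0(j)=Q_0(j')$ holds for integer vectors only if $j'=\pm j$. So each proper class $K_i$ has a unique $Q_0$-minimal vector $j^i$.

Start with $\theta=\sqrt2$. After replacing $K_i$ by $-K_i$ where necessary, the numbers $\xi_i=\xi_\theta(j^i)$ are positive and distinct. By Lemma~\ref{lem:euclid}(a) and the inverse function theorem, there are $\rho>0$ and a continuous map $z\mapsto\lambda(z)\in(0,\infty)^{n-1}$ on $[-1,1]^r$ such that
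\[
D_{\infty,\lambda(z)}(\xi_i)=D_{\infty,\lambda(0)}(\xi_i)+\rho z_i,\qquad i=1,\dots,r.
\]
As $A\to\infty$, the function $\rme^{AQ_0(j^i)}H_{K_i}(\theta)$ converges to the left side uniformly in $z$. Fix a large $A$. There are then constants $a_i$ such that
\begin{equation}
H_{K_i}(\theta)-a_i\quad\text{crosses in }z_i,\qquad i=1,\dots,r. \label{eq:inv}
\end{equation}

We remove these constants one at a time. Suppose that \eqref{eq:inv} holds with $a_1=\dots=a_{i-1}=0$. If $a_i\ne0$, apply Lemma~\ref{lem:insert} with $K=K_i$, $c=-a_i$ and $s_0=0$. Its hypotheses hold, because either $p<2$, or $N$ is prime and $d(K_i)=1$.

For a sufficiently late member of the resulting sequence, \eqref{eq:inv} holds with $a_i=0$. The earlier constants remain zero, because $d(K_l)\ge d(K_i)$ for $l<i$. The later constants may change, which does no harm. After $r$ steps we have a quadratic irrational $\theta$ such that every $H_{K_i}(\theta)$ crosses in $z_i$.

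Now take $Q=AQ_0$, $\omega=(1,\theta)$ and $\lambda=\lambda(z)$ in \eqref{eq:F}. By Lemma~\ref{lem:D}, \eqref{eq:liouville} and dominated convergence, $F_{K_i}\to H_{K_i}(\theta)$ uniformly in $z$ as $\sigma\to\infty$. For a large finite $\sigma$, the Poincar\'e--Miranda theorem therefore gives a common zero of the $F_{K_i}$. Proposition~\ref{prop:theta} completes the proof.

\subsection{Even Exponents: Theorem~\ref{thm:many}(b)}

Let $p=2q$ and $N\ge p+1$, and suppose that $f\in\cF_n$ induces linearity. Let $U_1,\dots,U_N$ be independent with density $f$, and let $V=\sum_i U_i$. Differentiating \eqref{eq:cond} shows that $|V|^{2q-2}V$ has conditional mean zero given the differences $U_i-U_l$.

The function $\Phi(s)=\bbE[\rme^{s\cdot U_1}]$ is entire on $\bbC^n$ and satisfies $|\Phi(s)|\le C\rme^{C|s|^2}$. If $\sum_i s_i=0$, then $\exp(\sum_i s_i\cdot U_i)$ depends only on the differences. Hence
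\begin{equation}
\nabla_\zeta\Delta_\zeta^{q-1}\prod_{i=1}^N\Phi(s_i+\zeta)\Big|_{\zeta=0}=0\qquad\text{whenever }\sum_i s_i=0. \label{eq:pde}
\end{equation}

We claim that $\Phi$ has no zeros. Otherwise, near a regular point $s^*$ of its zero set, $\Phi$ is a nonvanishing function times a positive integer power of a local coordinate. Its lowest-order Taylor term at $s^*$ is therefore $P(z)=(\nu\cdot z)^m$ for some $\nu\ne0$ and $m\ge1$. At the conjugate point $\overline{s^*}$, the lowest-order term is $\bar P(z)=(\bar\nu\cdot z)^m$.

Let $a,b$ be nonnegative integers with $a+b=p-1$. Place $a$ of the $s_i$ at $s^*+\varepsilon z$ and $b$ of them at $\overline{s^*}+\varepsilon z$. At least two of the $s_i$ remain. Put all but two of these at zero, fix one at a generic point, and determine the last from $\sum_i s_i=0$. None of the remaining factors then vanishes at $\varepsilon=0$, $\zeta=0$. The coefficient of $\varepsilon^{(m-1)(p-1)}$ in \eqref{eq:pde} gives
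\begin{equation}
\nabla\Delta^{q-1}(P^a\bar P^b)=0\quad\text{identically}. \label{eq:poly}
\end{equation}

If $\nu\cdot\nu\ne0$, this fails for $(a,b)=(p-1,0)$. Indeed, the left side is then a positive multiple of $(\nu\cdot\nu)^{q-1}(\nu\cdot z)^{(m-1)(p-1)}\nu$.

If $\nu\cdot\nu=0$, then $\nu$ and $\bar\nu$ are linearly independent. On functions of $\alpha=\nu\cdot z$ and $\beta=\bar\nu\cdot z$, we have $\nabla=\nu\,\partial_\alpha+\bar\nu\,\partial_\beta$ and $\Delta=2|\nu|^2\partial_\alpha\partial_\beta$. For $(a,b)=(q,q-1)$, the coefficient of $\nu$ in \eqref{eq:poly} is a positive multiple of
\[
\partial_\alpha^q\partial_\beta^{q-1}\big(\alpha^{mq}\beta^{m(q-1)}\big),
\]
which is not zero. This proves the claim.

Thus $\Phi$ is the exponential of an entire function. By the growth bound and Hadamard's theorem, applied on complex lines, that function is a polynomial of degree at most two. Hence $f$ is Gaussian.

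\subsection{One Observation: Corollary~\ref{cor:one}}

Take $f$ from the proof of Theorem~\ref{thm:three}, with $n=1$, $N=3$ and small $\delta$. The loss is homogeneous, so dilations preserve \eqref{eq:cond}. We may therefore assume that the Gaussian density $\gamma$ in Proposition~\ref{prop:theta} is standard.

Use $f$ as the noise density, and for $u\in\bbR$ consider the prior $\pi_u(x)\propto f(x+u)f(x-u)$. The posterior density of $X-y/3$ is proportional to
\[
f(x+y/3+u)\,f(x+y/3-u)\,f(x-2y/3).
\]
The three shifts sum to zero, so $y/3$ is optimal by \eqref{eq:cond}. It is then also optimal for every finite mixture of the $\pi_u$.

If all the $\pi_u$ were equal, then $\log f(x+u)+\log f(x-u)-2\log f(x)$ would not depend on $x$. Differentiating twice at $u=0$ would show that $f$ is Gaussian, which it is not. So two of the $\pi_u$ differ, and their mixtures give infinitely many priors.

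\end{document}
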